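\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,setspace}
\usepackage[small]{titlesec}
\titlelabel{\thetitle.\quad}
\titleformat*{\section}{\bfseries\large\centering}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\def\pr{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bs{\boldsymbol}

\begin{document}
\onehalfspacing

\title{\bf\Large A Coupling Proof of the Asymptotic Theory\\ for the Best-Choice Rerandomization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\singlespacing
The best-choice rerandomization draws $T$ complete randomizations and implements the one with the smallest Mahalanobis imbalance. The main theorem of \citet{WL23} approximates the distribution of the difference-in-means estimator under this design with error at most $2T\Delta_n$, where $\Delta_n$ is the Gaussian approximation error for a single randomization. We give a short proof that reduces the problem to one dimension. Each candidate assignment receives a signed score, the event of interest is decided by the sum of the largest and the smallest score, and one quantile coupling completes the argument. The proof needs no auxiliary lemma, conditioning or successive replacement of candidates, and it yields the smaller bound $1-(1-\Delta_n)^T\le T\Delta_n$. We also derive the optimality theory for the design, with diverging numbers of covariates and tries, from two explicit inequalities for the variance of the constrained Gaussian random variable.
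\end{abstract}

\noindent{\bf Keywords}: design-based inference; covariate balance; Berry--Esseen bound; quantile coupling; optimal rerandomization

\section{Introduction}

Since \citet{Neyman23} and \citet{Fisher35}, the random assignment of treatments has served as a basis for causal inference. A single random assignment can nevertheless leave the covariates poorly balanced, and experimenters often respond by drawing again \citep{BM09}. \citet{MR12} formalized the rule that redraws until the Mahalanobis distance falls below a threshold. \citet{LDR18} found the asymptotic distribution of the difference-in-means estimator under that rule, and \citet{WL22} allowed the threshold and the number of covariates to vary with the sample size. Recent extensions cover quantile effects \citep{HW26}, survival outcomes \citep{CL26} and interference \citep{YLL26}.

This paper concerns another common rule, which keeps the best of $T$ draws. \citet{WL23} named it the \textit{best-choice rerandomization} and established its large-sample theory. Their main result, Theorems 1 and 2 there, approximates the estimator by a combination of a Gaussian and a constrained Gaussian random variable, with an error bound valid for every $T$ and every number $K$ of covariates. To our knowledge, theirs is the only proof so far. It encloses the event of interest between two unions of $T$ events and replaces the candidates by Gaussian ones, one at a time. Three lemmas bound the effect of a replacement on each union, conditionally on the remaining candidates.

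Our proof rests on a monotonicity that the vector formulation conceals. To study whether the estimation error is at most $c$, give a candidate with imbalance $M$ the score $-e^{-M}$ if its error is at most $c$, and $+e^{-M}$ otherwise. The design selects the score farthest from zero. Up to ties, the event is therefore
\[
\text{largest score}+\text{smallest score}<0,
\]
and the left-hand side is nondecreasing in every score. Hence the actual candidates need not be matched with their Gaussian counterparts. It is enough to put their scores in order, and a quantile coupling does this for all $T$ candidates at once.

A second question is how much precision the design gains. \citet{WL23} distinguish four regimes of $\log(T)/K$ and treat each separately, using four lemmas on chi-squared quantiles from \citet{WL22} and, in two of the regimes, subsequence arguments. We read all four off two inequalities that hold for every $K$ and $T$.

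The statements of Theorems \ref{thm:main}--\ref{thm:exist} below are due to \citet{WL23} and carry their numbering, except that the explicit bounds \eqref{eq:main}, \eqref{eq:v} and \eqref{eq:gauss} strengthen them. Our contribution is the signed-score reduction and these bounds. The tools are known. First, two distributions at Kolmogorov distance $\delta$ become stochastically ordered once mass $\delta$ is trimmed from opposite tails; see \citet[Section 2.2]{ABCM17}, and \citet{KS20} for the formulation by couplings. Second, the Gaussian projection behind Theorem \ref{thm:equiv} is the one used by \citet{LDR18} and \citet{WL23}, and we claim no novelty for it. Third, the variance bounds use a standard property of log-convex densities \citep{BP75,BB05} and the usual exponential-moment bound for an expected maximum \citep[Section 2.5]{BLM13}. We prove each of these in the form needed.

Section \ref{sec:frame} fixes the notation. Section \ref{sec:asym} states the main result, and Section \ref{sec:opt} turns to optimal precision. Section \ref{sec:disc} comments on the scope of the argument. The supplementary material contains all proofs, with that of the main result in Section \ref{sec:proof_main}.

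\section{Framework and Notation}\label{sec:frame}

\subsection{Potential outcomes, covariates and imbalance}

Each of $n$ units has fixed potential outcomes $Y_i(1),Y_i(0)$ and a fixed covariate vector $\bs{x}_i\in\R^K$, where $K\ge1$. The estimand is $\tau=n^{-1}\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}$. A completely randomized experiment (CRE) draws $\bs{Z}\in\{0,1\}^n$ uniformly among the vectors with $n_1$ ones and $n_0=n-n_1$ zeros. The differences in means of the outcome and the covariates are
\[
\hat\tau=\sum_{i=1}^n\Big\{\frac{Z_iY_i(1)}{n_1}-\frac{(1-Z_i)Y_i(0)}{n_0}\Big\},
\qquad
\hat{\bs\tau}_{\bs x}=\sum_{i=1}^n\Big(\frac{Z_i}{n_1}-\frac{1-Z_i}{n_0}\Big)\bs{x}_i .
\]
Under the CRE, the vector $\bs\xi=(\hat\tau-\tau,\hat{\bs\tau}_{\bs x})\in\R^{K+1}$ has mean zero. Write its covariance matrix and the associated squared multiple correlation as
\[
\bs V=\begin{pmatrix}V_{\tau\tau}&\bs V_{\tau\bs x}\\ \bs V_{\bs x\tau}&\bs V_{\bs{xx}}\end{pmatrix},
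\qquad
R^2=\frac{\bs V_{\tau\bs x}\bs V_{\bs{xx}}^{-1}\bs V_{\bs x\tau}}{V_{\tau\tau}}.
\]
As in \citet{WL23}, $\bs V$ is taken to be nonsingular, so $R^2<1$. The Mahalanobis imbalance of an assignment is $M=m(\hat{\bs\tau}_{\bs x})$, where $m(\bs w)=\bs w^\top\bs V_{\bs{xx}}^{-1}\bs w$ is a convex function.

\subsection{Gaussian approximation for a single randomization}

Let $\tilde{\bs\xi}=(\tilde\tau,\tilde{\bs\tau}_{\bs x})\sim\mathcal N(\bs0,\bs V)$, and put
\begin{equation}\label{eq:Delta}
\Delta_n=\sup_{Q}\big|\pr(\bs\xi\in Q)-\pr(\tilde{\bs\xi}\in Q)\big|,
\end{equation}
where $Q$ ranges over the measurable convex subsets of $\R^{K+1}$. \citet{WL23} first multiply both vectors by $\bs V^{-1/2}$, which gives the same number. Because $\bs\xi$ has atoms, $\Delta_n>0$. Limits are taken along a sequence of finite populations, and both $K$ and $T$ may depend on $n$.

\begin{condition}\label{cond:small}
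$T\Delta_n\to0$ along the sequence.
\end{condition}

This is Condition 2 of \citet{WL23}. They also assume that
\[
\gamma_n\equiv\frac{(K+1)^{1/4}}{\sqrt{n_1n_0/n}}\cdot\frac1n\sum_{i=1}^n\|\bs S_{\bs u}^{-1}(\bs u_i-\bar{\bs u})\|_2^3\to0,
\]
where $\bar{\bs u}$ and $\bs S_{\bs u}^2$ are the finite population mean and covariance of $\bs u_i=(\{n_0Y_i(1)+n_1Y_i(0)\}/n,\ \bs x_i)$. That assumption implies $\Delta_n\to0$, by the bound $\Delta_n\le174\gamma_n+7\gamma_n^{1/3}$ of \citet{WL22}. We state all results in terms of $\Delta_n$, so our hypotheses are no stronger than theirs, and this bound enters none of our proofs.

\section{Asymptotic distribution under the best-choice rerandomization}\label{sec:asym}

\subsection{Comparison with Gaussian candidates}

Let $\bs\xi_t=(\hat\tau_{[t]}-\tau,\hat{\bs\tau}_{\bs x[t]})$, $1\le t\le T$, come from $T$ independent complete randomizations. The design selects a candidate minimizing $m(\hat{\bs\tau}_{\bs x[t]})$, and $\hat\tau_{(1)}$ denotes the resulting estimator. Ties may be broken at random or by any other rule. Applying the same selection to independent copies $\tilde{\bs\xi}_t=(\tilde\tau_{[t]},\tilde{\bs\tau}_{\bs x[t]})$ of $\tilde{\bs\xi}$ defines $\tilde\tau_{(1)}$.

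\begin{theorem}\label{thm:main}
For every $n$, $K$ and $T$,
\begin{equation}\label{eq:main}
\sup_{c\in\R}\Big|\pr\big\{V_{\tau\tau}^{-1/2}(\hat\tau_{(1)}-\tau)\le c\big\}-\pr\big(V_{\tau\tau}^{-1/2}\tilde\tau_{(1)}\le c\big)\Big|
\le1-(1-\Delta_n)^T\le T\Delta_n .
\end{equation}
In particular, the left-hand side tends to zero under Condition \ref{cond:small}.
\end{theorem}

The bound $1-(1-\Delta_n)^T$ would be immediate if $\Delta_n$ were the total variation distance, since each $\bs\xi_t$ could then be made equal to $\tilde{\bs\xi}_t$ with probability $1-\Delta_n$. In fact that distance is one, because $\bs\xi_t$ is discrete. The signed scores let an inequality do the work of this equality.

\begin{remark}\label{rmk:sharp}
The proof applies to independent and identically distributed (i.i.d.) candidates with any law, and in that generality the bound cannot be lowered. Let $\bs\xi$ equal $(a,\bs0)$ with probability $\delta$ and be drawn from $\mathcal N(\bs0,\bs V)$ otherwise. Then \eqref{eq:Delta} equals $\delta$, and $(a,\bs0)$ is selected with probability $1-(1-\delta)^T$. Thus $\pr(\hat\tau_{(1)}-\tau\le a-1)\le(1-\delta)^T$, whereas $\pr(\tilde\tau_{(1)}\le a-1)\to1$ as $a\to\infty$. This law does not come from a CRE, so the example does not show that Condition \ref{cond:small} is necessary for experiments.
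\end{remark}

\subsection{Form of the approximating distribution}

For i.i.d.\ $\bs D_1,\ldots,\bs D_T\sim\mathcal N(\bs0,\bs I_K)$, with $D_{t1}$ the first coordinate of $\bs D_t$, the constrained Gaussian random variable is
\begin{equation}\label{eq:L}
L_{K,T}\ \sim\ D_{11}\ \Big|\ \|\bs D_1\|_2^2\le\min_{1\le t\le T}\|\bs D_t\|_2^2 .
\end{equation}

\begin{theorem}\label{thm:equiv}
With $\varepsilon_0\sim\mathcal N(0,1)$ independent of $L_{K,T}$,
\[
V_{\tau\tau}^{-1/2}\tilde\tau_{(1)}\ \sim\ \sqrt{1-R^2}\,\varepsilon_0+\sqrt{R^2}\,L_{K,T}.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:equiv} together give the main result of \citet{WL23}, with at most half of the original error bound $2T\Delta_n$.

\section{Optimal precision of the best-choice rerandomization}\label{sec:opt}

\subsection{Variance of the constrained Gaussian random variable}

The distribution in Theorem \ref{thm:equiv} has variance $1-R^2+R^2v_{K,T}$, where $v_{K,T}=\mathrm{Var}(L_{K,T})$. Thus $v_{K,T}=1$ means no gain over the CRE, and $v_{K,T}\to0$ means the full gain available from the covariates.

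\begin{theorem}\label{thm:v}
For all $K,T\ge1$,
\begin{equation}\label{eq:v}
v_{K,T}\le T^{-2/\max\{K,2\}}
\qquad\text{and}\qquad
v_{K,T}\,e^{1-v_{K,T}}\ge T^{-2/K}.
\end{equation}
Consequently, for any sequence of pairs $(K,T)$:
\begin{itemize}
\item[(i)] $v_{K,T}\to0$ when $\log(T)/K\to\infty$;
\item[(ii)] $\liminf v_{K,T}>0$ when $\limsup\log(T)/K<\infty$;
\item[(iii)] $\limsup v_{K,T}<1$ when $\liminf\log(T)/K>0$;
\item[(iv)] $v_{K,T}\to1$ when $\log(T)/K\to0$.
\end{itemize}
\end{theorem}

For $K\ge2$, \eqref{eq:v} places $v_{K,T}$ between $e^{-1}T^{-2/K}$ and $T^{-2/K}$. The exponent $2/K$ is familiar from fixed-$K$ expansions for the threshold rule \citep[e.g.,][]{ZEMRZ18}. Here the constants are uniform in both $K$ and $T$.

\subsection{Gaussian approximation with a diverging number of tries}

The next condition makes the constrained component negligible.

\begin{condition}\label{cond:large}
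$\log(T)/K\to\infty$ along the sequence.
\end{condition}

\begin{theorem}\label{thm:gauss}
For every $n$, $K$ and $T$,
\begin{equation}\label{eq:gauss}
\sup_{c\in\R}\Big|\pr\big\{V_{\tau\tau}^{-1/2}(\hat\tau_{(1)}-\tau)\le c\big\}-\pr\big(\sqrt{1-R^2}\,\varepsilon_0\le c\big)\Big|
\le T\Delta_n+\frac{R^2\,T^{-2/\max\{K,2\}}}{8(1-R^2)} .
\end{equation}
This tends to zero under Conditions \ref{cond:small} and \ref{cond:large}, provided that $\limsup R^2<1$.
\end{theorem}

The first term in \eqref{eq:gauss} grows with $T$ and the second shrinks. Whether the two conditions can hold together is decided by $\ell_n\equiv\log(\Delta_n^{-1})/K$.

\begin{theorem}\label{thm:exist}
Suppose that $\Delta_n\to0$.
\begin{itemize}
\item[(i)] Some sequence $T$ satisfies Conditions \ref{cond:small} and \ref{cond:large} if and only if $\ell_n\to\infty$.
\item[(ii)] When $\limsup\ell_n<\infty$, every sequence $T$ satisfying Condition \ref{cond:small} has $\liminf v_{K,T}>0$.
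\item[(iii)] When $\liminf\ell_n>0$, some sequence $T$ satisfying Condition \ref{cond:small} has $\limsup v_{K,T}<1$.
\item[(iv)] When $\ell_n\to0$, every sequence $T$ satisfying Condition \ref{cond:small} has $v_{K,T}\to1$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

Once the cutoff $c$ is fixed, the best-choice rerandomization becomes a monotone problem about $T$ real numbers. The proof of Theorem \ref{thm:main} uses only that the candidates are i.i.d., that $m$ has convex sublevel sets, and that $m(\tilde{\bs\tau}_{\bs x})$ has no atoms. It therefore applies unchanged when imbalance is measured by any norm, or when the candidates come from a stratified or clustered design, with $\bs V$ and $\Delta_n$ defined for that design.

We have not revisited the results of \citet{WL23} on quantile ranges, confidence intervals or regression adjustment. Wherever their proofs invoke Theorems 1--5, the versions proved here can be used.

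\newpage
\begin{center}\bf\LARGE Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proof for the asymptotic distribution}\label{sec:proof_main}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The factor $V_{\tau\tau}^{-1/2}$ does not affect the supremum, so we omit it. Fix $c\in\R$, and give $(a,\bs w)\in\R\times\R^K$ the score
\[
s(a,\bs w)=\begin{cases}-e^{-m(\bs w)},&a\le c,\\ +e^{-m(\bs w)},&a>c.\end{cases}
\]
Let $F$ and $G$ be the distribution functions of $s(\bs\xi)$ and $s(\tilde{\bs\xi})$.

First, $|F-G|\le\Delta_n$ everywhere. This follows from \eqref{eq:Delta}, because the sets
\[
\{s\le r\}=\{a\le c,\ m(\bs w)\le-\log|r|\}\quad(r<0),
\qquad
\{s>r\}=\{a>c,\ m(\bs w)<-\log r\}\quad(r\ge0)
\]
are convex, with $-\log0=\infty$.

Second, let $h(s_1,\ldots,s_T)=\max_ts_t+\min_ts_t$, which is nondecreasing in each argument. The selected candidate has a score of largest absolute value. However ties are broken, that score is negative if $h<0$ and positive if $h>0$. Moreover, $h=0$ requires two candidates with equal imbalance, which has probability zero in the Gaussian case. Writing $\pr_F$ and $\pr_G$ for the laws of $T$ i.i.d.\ scores from $F$ and $G$, we obtain
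\begin{equation}\label{eq:sandwich}
\begin{aligned}
\pr_F(h<0)&\le\pr(\hat\tau_{(1)}-\tau\le c)\le\pr_F(h\le0),\\
\pr_G(h<0)&=\pr(\tilde\tau_{(1)}\le c)=\pr_G(h\le0).
\end{aligned}
\end{equation}

Third, let $U_1,\ldots,U_T$ be i.i.d.\ uniform on $(0,1)$. With $F^{-1}(u)=\min\{r:F(r)\ge u\}$ and $G^{-1}$ defined likewise, put
\[
S_t=F^{-1}(U_t),\qquad S_t'=G^{-1}\big((U_t+\Delta_n)\bmod1\big).
\]
A shift modulo one preserves the uniform law, so $\bs S\sim\pr_F$ and $\bs S'\sim\pr_G$. If $U_t<1-\Delta_n$, then $F(S_t')\ge G(S_t')-\Delta_n\ge U_t$, and hence $S_t\le S_t'$. Therefore $h(\bs S)\le h(\bs S')$ outside an event of probability $\eta\equiv1-(1-\Delta_n)^T$. This gives the first of the inequalities
\[
\pr_G(h<0)\le\pr_F(h<0)+\eta,\qquad\pr_F(h\le0)\le\pr_G(h\le0)+\eta,
\]
and the same coupling with $F$ and $G$ interchanged gives the second. By \eqref{eq:sandwich},
\[
\big|\pr(\hat\tau_{(1)}-\tau\le c)-\pr(\tilde\tau_{(1)}\le c)\big|\le\eta\le T\Delta_n. \qedhere
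\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:equiv}]
The vector $V_{\tau\tau}^{-1/2}\bs V_{\bs{xx}}^{-1/2}\bs V_{\bs x\tau}$ has squared length $R^2$, so some orthogonal matrix $\bs O$ maps it to $(\sqrt{R^2},0,\ldots,0)^\top$. Put $\bs D_t=\bs O\bs V_{\bs{xx}}^{-1/2}\tilde{\bs\tau}_{\bs x[t]}$. These vectors are i.i.d.\ $\mathcal N(\bs0,\bs I_K)$, they satisfy $\|\bs D_t\|_2^2=m(\tilde{\bs\tau}_{\bs x[t]})$, and the covariance of $\bs D_t$ with $V_{\tau\tau}^{-1/2}\tilde\tau_{[t]}$ is $(\sqrt{R^2},0,\ldots,0)^\top$. By joint Gaussianity,
\[
V_{\tau\tau}^{-1/2}\tilde\tau_{[t]}=\sqrt{1-R^2}\,\varepsilon_t+\sqrt{R^2}\,D_{t1},
\]
where the $\varepsilon_t$ are standard Gaussian and independent of $(\bs D_1,\ldots,\bs D_T)$. The selected index $I$ is almost surely the unique minimizer of $\|\bs D_t\|_2$. It depends only on the $\bs D_t$, so $\varepsilon_I$ is standard Gaussian and independent of $\bs D_I$. By exchangeability, the law of $\bs D_I$ given $I=t$ is the same for all $t$. Hence $D_{I1}$ is distributed as $D_{11}$ given $I=1$, which is \eqref{eq:L}.
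\end{proof}

\section{Proof for the variance of the constrained Gaussian random variable}

\begin{proof}[\bf Proof of Theorem \ref{thm:v}]
Write $v=v_{K,T}$, $B_t=\|\bs D_t\|_2^2\sim\chi^2_K$ and $B=\min_tB_t$. We have just seen that $L_{K,T}\sim D_{I1}$. Applying one orthogonal map to all the $\bs D_t$ changes neither their joint law nor $I$, so $\bs D_I$ is spherically symmetric. Thus
\begin{equation}\label{eq:moments}
\E L_{K,T}=0,\qquad v=\E B/K>0 .
\end{equation}

We begin with the upper bound. Let $p=\max\{K,2\}/2$. The variable $B_1^p$ has density
\[
g(y)\propto y^{K/(2p)-1}\exp(-y^{1/p}/2)\qquad(y>0),
\]
and $\log g$ is convex because $K/(2p)\le1$ and $1/p\le1$. Hence $g(y+u)\le g(Ty+u)^{1/T}g(u)^{1-1/T}$ for $y,u>0$. Integrating over $u$ and using H\"older's inequality gives $\pr(B_1^p>y)\le\pr(B_1^p>Ty)^{1/T}$, that is,
\[
\pr(B^p>y)=\pr(B_1^p>y)^T\le\pr(B_1^p/T>y).
\]
So $B$ is stochastically no larger than $T^{-1/p}B_1$, and $v\le T^{-1/p}\le1$.

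For the lower bound, take $\lambda=(1-v)/(2v)\ge0$. By Jensen's inequality,
\[
e^{-K(1-v)/2}=e^{-\lambda\E B}\le\E e^{-\lambda B}\le\sum_{t=1}^T\E e^{-\lambda B_t}=T(1+2\lambda)^{-K/2}=Tv^{K/2}.
\]
Raising both sides to the power $2/K$ completes the proof of \eqref{eq:v}.

Finally, \eqref{eq:v} implies $e^{-1-2\log(T)/K}\le v\le e^{-\log(T)/K}$, which gives (i)--(iii). Part (iv) follows from the second inequality in \eqref{eq:v}, since $x\mapsto xe^{1-x}$ is strictly increasing on $[0,1]$ and equals $1$ at $x=1$.
\end{proof}

\section{Proof for the optimal precision}

\begin{proof}[\bf Proof of Theorem \ref{thm:gauss}]
Let $\Phi$ be the standard Gaussian distribution function, and put $x=c/\sqrt{1-R^2}$ and $b=\sqrt{R^2/(1-R^2)}$. At $c$, the distribution function in Theorem \ref{thm:equiv} equals $\E\Phi(x-bL_{K,T})$, and that of $\sqrt{1-R^2}\,\varepsilon_0$ equals $\Phi(x)$. Since $|\Phi''|\le(2\pi e)^{-1/2}<1/4$, Taylor's formula and \eqref{eq:moments} give
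\[
\big|\E\Phi(x-bL_{K,T})-\Phi(x)\big|\le b^2v_{K,T}/8 .
\]
Combining this with \eqref{eq:main} and \eqref{eq:v} proves \eqref{eq:gauss}. The convergence follows from $T^{-2/\max\{K,2\}}\le e^{-\log(T)/K}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exist}]
Under Condition \ref{cond:small}, eventually $T\le\Delta_n^{-1}$, and so $\log(T)/K\le\ell_n$. This gives the necessity in (i) and, by Theorem \ref{thm:v}, parts (ii) and (iv). Conversely, $T=\lceil\Delta_n^{-1/2}\rceil$ satisfies $T\Delta_n\le\Delta_n^{1/2}+\Delta_n\to0$ and $\log(T)/K\ge\ell_n/2$. This gives the sufficiency in (i) and, by Theorem \ref{thm:v}, part (iii).
\end{proof}

\end{document}
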